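\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title[Large deviations for diffusions with jumps]{Large deviations and concentration inequalities for the drift estimator of a diffusion with jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a full large deviation principle for the maximum likelihood estimator of a real drift parameter, for a class of nonlinear diffusions with arbitrary L\'evy jumps. No recurrence, moment or steepness assumption is made. The three known principles for the stable, unstable and explosive Gaussian Ornstein-Uhlenbeck process are special cases. For the Ornstein-Uhlenbeck process with jumps, we determine exactly where the affine parts of the Gaussian rate function survive. We also give time-uniform concentration inequalities with the exact exponent.
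\end{abstract}

\maketitle

\section{INTRODUCTION}

Suppose that we observe, up to time $T$, the solution in $\dR^d$ of
\begin{equation}\label{SDE}
dX_t=\bigl(a(X_t)+\theta b(X_t)\bigr)dt+dB_t+dJ_t,\qquad X_0=x_0 .
\end{equation}
Here $B$ is a standard Brownian motion, and $J$ is an independent L\'evy process with no Gaussian part and arbitrary L\'evy measure $\nu$. Only the real number $\theta$ is unknown. Our standing assumption is the following.
\begin{enumerate}
\item[(H)] The maps $a,b:\dR^d\to\dR^d$ are Lipschitz, $b\neq0$ Lebesgue almost everywhere, and $|b(x)|\to\infty$ as $|x|\to\infty$.
\end{enumerate}
The path of $J$ can be recovered from the jumps of $X$, and the maximum likelihood estimator is
\begin{equation}\label{MLE}
\wh\theta_T=\frac1{S_T}\int_0^T\bigl\langle b(X_t),d(X_t-J_t)-a(X_t)dt\bigr\rangle=\theta+\frac{M_T}{S_T},
\end{equation}
where
$$M_T=\int_0^T\langle b(X_t),dB_t\rangle,\qquad S_T=\int_0^T|b(X_t)|^2dt .$$
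We call $S_T$ the energy. The Ornstein-Uhlenbeck case is $d=1$, $a=0$, $b(x)=x$. We are interested in large deviation principles (LDP) and concentration inequalities (CI) for $(\wh\theta_T)$.

\medskip
For the Gaussian Ornstein-Uhlenbeck process, where $J=0$, the LDP is due to Florens-Landais and Pham \cite{FP} if $\theta<0$, and to Bercu, Coutin and Savy \cite{BCS} if $\theta\geq0$. Sharp expansions are given in \cite{BRo,BCS}. Our starting point is the paper of Bercu and Richou \cite{BR}, who derived the three results from large deviation bounds for the couple $(X_T/\sqrt T,S_T/T)$ and also proved CI. There are LDP for related models, such as the shifted, squared radial and mixed fractional processes \cite{BR15,Za,Mar}. All these proofs rest on explicit Laplace transforms.

\medskip
Much less is known when no such formula is available. Upper bounds for nonlinear drifts can be found in Bishwal \cite{Bi}. For the Ornstein-Uhlenbeck process with jumps, the consistency and asymptotic normality of \eqref{MLE} are treated by Mai \cite{Mai}. Recently, Ge \cite{Ge} overcame non-steepness for a different functional, the entropy production of an ergodic diffusion, under a Lyapunov condition. We know of no earlier LDP for \eqref{MLE} with jumps, or with a general nonlinear drift and no ergodicity.

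\medskip
We show that (H) alone implies the full LDP, for every $\theta$. The rate at $z$ is the Chernoff information \cite{Ch}, per unit of time, between the parameters $\theta$ and $2z-\theta$. See \cite{GK} for the corresponding testing problem in the Gaussian case. The difficulty is the lower bound, since the limiting cumulant generating function is neither explicit nor steep. We keep the process near the origin for almost all of $[0,T]$, and then let it gain an energy of order $T$ during a short final burst. The key point is that whenever steepness fails, this failure itself makes the burst available at the right cost. The burst takes over the role of $X_T/\sqrt T$ in \cite{BR}, and of the time-varying changes of probability used for Gaussian quadratic forms in \cite{BD}.

\medskip
Section 2 contains the LDP and Section 3 the CI. Classical tools are listed in Appendix A, and the proofs are in Appendices B and C.

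\section{Large deviations.}

All LDP have speed $T$. As in \cite{DZ}, a rate function is good if its level sets are compact, and an LDP is weak if the upper bound is only required for compact sets. We write $\dP^u_x$ for the law of \eqref{SDE} with parameter $u$ and initial state $x$, and $\dP=\dP^\theta_{x_0}$.

\subsection{The general case}
We shall see in Lemma \ref{L-FK} that, for $u\in\dR$ and $\beta>0$, the limit
\begin{equation}\label{LAMBDA}
\Lambda(u,\beta)=-\lim_{T\to\infty}\frac1T\log\dE^u_x\bigl[e^{-\beta S_T}\bigr]
\end{equation}
exists in $(0,\infty)$ and does not depend on $x$. Put
$$\beta_z(u)=\frac{(z-\theta)^2-(z-u)^2}{2}.$$
Our main result is the following.

\begin{thm}\label{T-MAIN}
Assume \textup{(H)}. For every $\theta$, $x_0$ and $J$, the family $(\wh\theta_T)$ satisfies an LDP with good rate function given by $I_\theta(\theta)=0$ and
\begin{equation}\label{RATE}
I_\theta(z)=\sup_{u:\,|u-z|<|\theta-z|}\Lambda\bigl(u,\beta_z(u)\bigr),\qquad z\neq\theta .
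\end{equation}
The function $I_\theta$ is finite, positive and continuous on $\dR\setminus\{\theta\}$.
\end{thm}

\begin{rem}\label{R-CE}
The condition $|b(x)|\to\infty$ cannot be dropped. In Appendix B we give a Lipschitz function $b:\dR\to[1,2]$ for which no LDP holds.
\end{rem}

The counterpart of the couple of \cite{BR} is $V_T=(M_T/T,S_T/T)$.

\begin{thm}\label{T-COUPLE}
Assume \textup{(H)}, $\nu\neq0$ and $\liminf_{|x|\to\infty}|b(x)|/|x|>0$. For every $\theta$, the family $(V_T)$ satisfies a weak LDP with rate function
$$\cI_\theta(x,y)=\sup_{p\in\dR,\ \beta>0}\Bigl\{px-\Bigl(\beta+\frac{p^2}2\Bigr)y+\Lambda(\theta+p,\beta)\Bigr\}.$$
\end{thm}

This function is nonincreasing in $y$, so it is not good. Hence $(V_T)$ is not exponentially tight, even for an ergodic process, and Theorem \ref{T-MAIN} does not follow from the contraction principle.

\begin{rem}
In the explosive Gaussian case, with $x_0=0$, Theorem 2.3 of \cite{BR} gives a lower bound for $(X_T/\sqrt T,S_T/T)$ only at exposed points. This is easily completed. If the couple equals $(x,y)$, then
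$$\frac1T\log\frac{d\dP_0^\theta}{d\dP_0^{-1}}=\frac{(\theta+1)(x^2-1)-(\theta^2-1)y}{2}.$$
This function is continuous. So the stable LDP, Theorem 2.1 of \cite{BR}, yields for every $\theta$ a weak LDP with rate $\theta+(1+x^2-2\theta y)^2/(8y)$ for $y>0$. When $2\theta y>1+x^2$, this exceeds the value $\theta$ appearing in \cite{BR}.
\end{rem}

\subsection{The Ornstein-Uhlenbeck process with jumps}
Let $d=1$, $a=0$ and $b(x)=x$. For $z\neq\theta$, put
$$\Delta=|z-\theta|,\qquad\alpha=z+\Delta=\max(\theta,2z-\theta),$$
and
$$I^0_\theta(z)=\begin{cases}-\Delta^2/(4z)&\text{if }\Delta\leq-2z,\\ \alpha&\text{otherwise.}\end{cases}$$
This formula gathers the rate functions of Corollaries 2.1, 2.2 and 2.3 of \cite{BR}. Its second line describes their affine parts. If $J_1$ is square integrable, with mean $m$ and variance $\sigma^2$, we set for $u>0$
$$\Gamma(u)=\frac{1+\sigma^2}{2u}+\frac{m^2}{u^2}.$$
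Otherwise we set $\Gamma(u)=+\infty$.

\begin{thm}\label{T-OU}
In the Ornstein-Uhlenbeck case, let $z\neq\theta$.
\begin{enumerate}[(i)]
\item We have $I_\theta(z)\geq I^0_\theta(z)\geq\alpha$, and $I_\theta(z)=I_\theta^0(z)$ if $J=0$.
\item We have $I_\theta(z)=\alpha$ if and only if $\alpha>0$ and $\Delta\,\Gamma(\alpha)\leq1$.
\item If $J$ is symmetric and $\Psi(\xi)=\xi^2/2+\int(1-\cos\xi y)\,\nu(dy)$, then $\Lambda(u,\beta)-u/2$ is the lowest eigenvalue in $L^2(\dR)$ of
$$\mathcal H=-\beta\frac{d^2}{d\xi^2}+\frac{u^2\xi^2}{4\beta}+\Psi(\xi).$$
\end{enumerate}
\end{thm}

Thus jumps of infinite variance raise the rate strictly at every point of the Gaussian affine parts. For centered jumps, the condition in (ii) reads $(1+\sigma^2)\Delta\leq2\alpha$. Solving it shows a transition at $\sigma^2=3$.

\begin{cor}
Assume that $J_1$ is centered with finite variance $\sigma^2$.
\begin{enumerate}[(i)]
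\item Stable case $\theta<0$. For $z>\theta$, $I_\theta(z)=2z-\theta$ if and only if
$$\sigma^2<3\qquad\text{and}\qquad z\geq\theta\,\frac{1-\sigma^2}{3-\sigma^2}.$$
\item Unstable case $\theta=0$. For $z>0$, $I_0(z)=2z$ if and only if $\sigma^2\leq3$.
\item Explosive case $\theta>0$. For $z<\theta$, $I_\theta(z)=\theta$ if and only if
$$z\geq\theta\,\frac{\sigma^2-1}{\sigma^2+1}.$$
For $z>\theta$, $I_\theta(z)=2z-\theta$ if and only if $(\sigma^2-3)(z-\theta)\leq2\theta$.
\end{enumerate}
\end{cor}

For $\sigma=0$, we recover the Gaussian thresholds $\theta/3$ and $-\theta$.

\section{Concentration inequalities.}

For $z>\theta$, let $A_T(z)$ be the event that $\wh\theta_t\geq z$ for some $t\geq T$. For $z<\theta$, let it be the event that $\wh\theta_t\leq z$ for some $t\geq T$.

\begin{thm}\label{T-CI}
Assume \textup{(H)}. For all $T>0$ and $z\neq\theta$,
\begin{equation}\label{CI}
\dP(A_T(z))\leq\inf_{u:\,|u-z|<|\theta-z|}\dE^u_{x_0}\bigl[e^{-\beta_z(u)S_T}\bigr].
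\end{equation}
Both sides are equal to $\exp(-TI_\theta(z)+o(T))$ as $T\to\infty$.
\end{thm}

Inequality \eqref{CI} is the maximal form of Chernoff's bound. The new information is that its exponent is always exact.

\begin{cor}\label{C-CI}
In the Ornstein-Uhlenbeck case, for all $J$, $x_0$, $T>0$ and $z\neq\theta$, we have $\dP(A_T(z))\leq C\exp(-TI^0_\theta(z))$, where
$$C^2=\begin{cases}2&\text{if }\alpha\leq0,\\ e\bigl(3+4\alpha^2\Delta^{-2}(1+2T\Delta)\bigr)&\text{if }\alpha>0.\end{cases}$$
No larger exponent is valid for all $J$.
\end{cor}

The CI of \cite{BR} concern $J=0$ and a fixed time, and use one exponent for both tails. For $\theta=0$ and a deviation $z>0$, that exponent is $z/4$, which is exact for the lower tail. For the upper tail, Corollary \ref{C-CI} gives $\sqrt{e(19+32Tz)}\,e^{-2Tz}$.

\appendix
\section{Classical tools.}

\subsection*{Change of parameter}
Let $M^u=M-(u-\theta)S$. Under $\dP_x^u$, it is a continuous local martingale with bracket $S$. Given $J$, the process $X-J$ is a diffusion whose drift has linear growth. So Girsanov's theorem \cite[Corollary 3.5.16]{KS} gives, on $[0,t]$,
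\begin{equation}\label{GIR}
d\dP_x^{u+h}/d\dP_x^{u}=\exp\bigl(hM^u_t-h^2S_t/2\bigr).
\end{equation}

\subsection*{Inequalities}
A continuous local martingale $N$ with $N_0=0$ satisfies, for $x,y>0$,
\begin{equation}\label{EXP}
\dP(|N_t|\geq x,\ \langle N\rangle_t\leq y)\leq2e^{-x^2/(2y)}.
\end{equation}
By Ville's inequality, a nonnegative continuous supermartingale $Y$ reaches $[1,\infty)$ at some time $t\geq T$ with probability at most $\dE[Y_T]$. By Anderson's inequality \cite{An}, if $G$ is a centered Gaussian element of $L^2[0,T]$ and $h$ is deterministic, then $\|G+h\|$ is stochastically larger than $\|G\|$. Finally, the large deviation upper bound for compact sets always holds with the Legendre transform of the upper limit of the normalized cumulant generating functions \cite[Theorem 4.5.3]{DZ}.

\subsection*{Convex functions}
Let $L$ be finite and convex on an open convex set. We use the following facts \cite[Theorems 7.5, 10.8, 23.4, 23.9]{Ro}. The function $L$ is continuous and its subdifferential $\partial L$ is nowhere empty. The subgradients of $s\mapsto L(sw)$ are the numbers $\langle w,g\rangle$ with $g\in\partial L(sw)$. The lower semicontinuous hull $\overline L$ never equals $-\infty$, and its value at a boundary point is the limit of $L$ along any segment from an interior point. Finite convex functions which converge pointwise to $L$ converge locally uniformly.

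\section{Proofs of LDP results.}

Let $Z=B+J$ and $U_t=(M_t,S_t)$. We denote by $D_R$ the closed ball of $\dR^d$ with center $0$ and radius $R$, by $\mu$ the uniform law on $D=D_1$, and by $|A|$ the Lebesgue measure of $A$. Given $u$, let $f=a+ub$ and let $\lambda\geq|f(0)|$ be a Lipschitz constant of $f$. Gronwall's lemma, applied forwards and backwards in time, gives
\begin{align}
\sup_{s\leq t}|X_s|&\leq e^{\lambda t}\Bigl(|X_0|+\lambda t+\sup_{s\leq t}|Z_s|\Bigr),\label{GR1}\\
|X_0|&\leq e^{\lambda t}\Bigl(|X_t|+\lambda t+2\sup_{s\leq t}|Z_s|\Bigr).\label{GR2}
\end{align}

\subsection{The limiting cumulant generating function}

\begin{lem}\label{L-TR}
Fix $u\in\dR$.
\begin{enumerate}[(i)]
\item There is $C_0$ such that $\dP^u_x(X_t\in A)\leq C_0|A|$ for all $x$, all $t\geq1$ and all Borel sets $A$.
\item For each $R>0$ there are $c,R'>0$ such that, for $x\in D_R$ and $A\subset D_R$,
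$$\dP^u_x\Bigl(X_1\in A,\ \sup_{t\leq1}|X_t|\leq R'\Bigr)\geq c|A| .$$
\end{enumerate}
\end{lem}

\begin{proof}
Choose $h$ such that $1/h$ is an integer and $\lambda he^{\lambda h}\leq1/2$. By the Markov property, it suffices to prove both bounds at time $h$. On $[0,h]$, write $B_t=tW/h+\widetilde B_t$, where $W=B_h$ is independent of $(\widetilde B,J)$. Freeze $(\widetilde B,J)$ and write $X_h=\Phi(W)$. By Gronwall's lemma, the solutions associated with two values $w,w'$ of $W$ stay within $e^{\lambda h}|w-w'|$ of each other. Inserting this in \eqref{SDE}, we see that $\Phi-\mathrm{id}$ is $1/2$-Lipschitz. Hence $\Phi$ is a bijection, $\Phi$ is $3/2$-Lipschitz and $\Phi^{-1}$ is $2$-Lipschitz. Therefore
$$(2/3)^d|A|\leq|\Phi^{-1}(A)|\leq2^d|A|.$$
As $W$ has a bounded density, (i) follows.

For (ii), restrict to an event $\{\sup_{t\leq h}|\widetilde B_t+J_t|\leq K\}$ of probability at least $1/2$. On it, $\Phi(0)$ is bounded by \eqref{GR1}, so $\Phi^{-1}(D_R)$ lies in a deterministic ball. The density of $W$ is bounded below on this ball. When $W$ belongs to it, \eqref{GR1} bounds the path.
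\end{proof}

Consider the semigroup $Q_tF(x)=\dE^u_x[e^{-\beta S_t}F(X_t)]$ on bounded Borel functions, with norm $\|Q_t\|=\sup_xQ_t1(x)$. Put $\pi_n=\int Q_n\ind_D\,d\mu$. The next lemma is an elementary substitute for the spectral theory of such semigroups, for which see \cite{FRS}.

\begin{lem}\label{L-FK}
For $u\in\dR$ and $\beta>0$, there is $\Lambda=\Lambda(u,\beta)\in(0,\infty)$ such that, for all $x$,
\begin{equation}\label{THREE}
\lim_{t\to\infty}\frac{\log Q_t1(x)}t=\lim_{t\to\infty}\frac{\log\|Q_t\|}t=\lim_{n\to\infty}\frac{\log\pi_n}n=-\Lambda .
\end{equation}
Moreover $\|Q_t\|\geq e^{-\Lambda t}$ for all $t$, and $\Lambda(u,\beta)\to\infty$ as $\beta\to\infty$.
\end{lem}

\begin{proof}
The function $\|Q_t\|$ is submultiplicative and nonincreasing. By Fekete's lemma, the middle limit defines $\Lambda\in[0,\infty]$, and $\|Q_t\|\geq e^{-\Lambda t}$. By Lemma \ref{L-TR}(ii),
\begin{equation}\label{MINOR}
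Q_1\ind_A(x)\geq c_R|A|\qquad(x\in D_R,\ A\subset D_R).
\end{equation}
Hence $\pi_{n+k+1}\geq c\pi_n\pi_k$, so the sequence $(c\pi_{n-1})$ is positive and supermultiplicative. Thus $n^{-1}\log\pi_n$ has a finite limit $-\Lambda'$, and $\pi_n\leq Ce^{-\Lambda'n}$. Clearly $\Lambda\leq\Lambda'$.

By \eqref{GR2}, (H) and dominated convergence, $Q_11(x)\to0$ as $|x|\to\infty$. Choose $R\geq1$ such that $Q_11\leq e^{-\Lambda'}$ outside $D_R$. Write $Q_1=G+H$, where $HF=Q_1(\ind_{D_R}F)$. Then $\|G^k\|\leq e^{-\Lambda'(k-1)}$. Lemma \ref{L-TR}(i) and two applications of \eqref{MINOR} give
$$\|HQ_kH\|\leq C_0\int_{D_R}Q_{k+1}\ind_{D_R}(y)\,dy\leq C'\pi_{k+3}\leq C''e^{-\Lambda'k}.$$
Expanding $(G+H)^n$ according to the first and last factors $H$, we get
$$Q_n=G^n+\sum_{i=1}^nG^{i-1}HG^{n-i}+\sum_{1\leq i<j\leq n}G^{i-1}HQ_{j-i-1}HG^{n-j}.$$
So $\|Q_n\|=O(n^2e^{-\Lambda'n})$, and $\Lambda=\Lambda'$. Since $Q_t1(x)$ is nonincreasing in $t$ and $Q_{n+1}1(x)\geq c(x)\pi_n$ by \eqref{MINOR}, we obtain \eqref{THREE}. Note that this argument works for any continuous nonnegative potential tending to infinity, in place of $|b|^2$.

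Finally, let $\omega(\eta)=C_0|\{|b|^2\leq\eta\}|$. By (H), $\omega(\eta)\to0$ as $\eta\to0$. Jensen's inequality and Lemma \ref{L-TR}(i) yield
$$\|Q_2\|\leq\sup_x\int_1^2\dE^u_x\bigl[e^{-\beta|b(X_s)|^2}\bigr]ds\leq e^{-\beta\eta}+(1-e^{-\beta\eta})\omega(\eta).$$
So $\|Q_2\|<1$, and $\|Q_2\|\to0$ as $\beta\to\infty$. We conclude with $e^{-2\Lambda}\leq\|Q_2\|$.
\end{proof}

For $w=(p,q)$, let $\beta(w)=-q-p^2/2$, and let $\cD=\{w:\beta(w)>0\}$. This set is open and convex. By \eqref{GIR}, for $w\in\cD$,
\begin{equation}\label{TILT}
\dE^\theta_x\bigl[e^{\langle w,U_t\rangle}F(X_t)\bigr]=\dE_x^{\theta+p}\bigl[e^{-\beta(w)S_t}F(X_t)\bigr].
\end{equation}
Hence the limiting cumulant generating function of $(V_T)$ on $\cD$ is the convex function
$$L(w)=-\Lambda(\theta+p,\beta(w)),$$
and $\cI_\theta(v)=\sup_{w\in\cD}\{\langle w,v\rangle-L(w)\}$. Letting $w\to0$ shows that $\cI_\theta\geq0$.

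\subsection{The final burst}
We call $p\in\dR$ \emph{accessible} if, for all $y,\eps>0$ and all large $T$, there is a deterministic $t\in[0,\eps T]$ such that
\begin{equation}\label{ACC}
\dP^\theta_\mu\bigl(|U_t/T-y(p,1)|\leq\eps\bigr)\geq\exp\bigl(-T(yp^2/2+\eps)\bigr).
\end{equation}

\begin{lem}\label{L-BURST}
Let $u=\theta+p$. Then $p$ is accessible in each of the following cases.
\begin{enumerate}[(a)]
\item There is $\kappa>0$ such that, for every $K>0$, we have $\dP^u_\mu(S_t\leq Kt)\leq e^{-\kappa t}$ for all large $t$.
\item $\nu\neq0$ and $\liminf_{|x|\to\infty}|b(x)|/|x|>0$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix $y>0$. We claim that there is $C>0$ with the following property. For every $\eta>0$ and all large $T$, there are a number $\tau\in(0,\eta T]$ and an event $E$ with $\dP^u_\mu(E)\geq e^{-C\eta T}$, on which
\begin{equation}\label{CLAIM}
S_\tau\geq yT+1\qquad\text{and}\qquad\sup_{t\leq\tau}|b(X_t)|^2\leq e^{C\eta T}.
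\end{equation}

In case (a), take $\tau=\eta T$ and choose $R$ with $\nu(D_R^c)\leq\kappa/2$. Let $E'$ be the event that $J$ has no jump outside $D_R$ on $[0,\tau]$ and that $\sup_{t\leq\tau}|Z_t|\leq\tau^2$. The process $Z$ deprived of its jumps outside $D_R$ is independent of them and obeys the strong law of large numbers. So $\dP^u_\mu(E')\geq e^{-\kappa\tau/2}/2$ for large $T$. By (a) with $K=2y/\eta$, the event $E=E'\cap\{S_\tau\geq yT+1\}$ has probability at least
$$e^{-\kappa\tau/2}/2-e^{-\kappa\tau}\geq e^{-\kappa\tau}$$
for large $T$. By \eqref{GR1}, the claim holds with $C=\max(\kappa,2\lambda+1)$.

In case (b), take $\tau=2$ and a closed ball $O$ with $0\notin O$ and $\nu(O)>0$. Write $Z=Z'+Z''$, where the compound Poisson process $Z'$ collects the jumps in $O$ and is independent of $Z''$. Choose $R$ such that $\sup_{t\leq2}|Z''_t|\leq R$ with probability at least $1/2$. Let $E$ be the event that this bound holds and that $Z'$ has exactly $k=\lceil N\sqrt T\rceil$ jumps in $[0,1]$ and none in $(1,2]$. For fixed $N$, its probability is $\exp(-O(\sqrt T\log T))$. On $E$ we have $|Z_t|\geq k\operatorname{dist}(0,O)-R$ for $t\in[1,2]$. On the other hand,
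$$Z_t=X_t-X_0-\int_0^tf(X_s)ds\qquad\text{and}\qquad|x|\leq C_1(1+|b(x)|),$$
so that $\int_0^2|Z_t|^2dt\leq C_2(1+S_2)$. If $N$ is large enough, we get $S_2\geq yT+1$ on $E$ for large $T$. By \eqref{GR1}, $\sup_{t\leq2}|b(X_t)|^2=O(T)$ on $E$. So the claim holds with $C=1$.

By \eqref{CLAIM}, on $E$ the process $S$ spends a time at least $e^{-C\eta T}$ in $[yT,yT+1]$ before $\tau$. By Fubini's theorem, for large $T$ there is a deterministic $t\leq\eta T$ with
$$\dP^u_\mu(yT\leq S_t\leq yT+1)\geq e^{-3C\eta T}.$$
Put $\eps'=\eps/(2+2|p|)$, and choose $\eta\leq\eps$ such that $3C\eta<\min(\eps/2,\eps'^2/(2y))$. By \eqref{EXP}, the event
$$\{yT\leq S_t\leq yT+1,\ |M^u_t|\leq\eps'T\}$$
has $\dP^u_\mu$-probability at least $e^{-3C\eta T}/2$ for large $T$. On this event, $|U_t/T-y(p,1)|\leq\eps$ for large $T$, because $M_t=M_t^u+pS_t$. Also,
$$d\dP_\mu^\theta/d\dP_\mu^u=e^{-pM^u_t-p^2S_t/2}\geq e^{-\eps T/2-p^2(yT+1)/2}.$$
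This proves \eqref{ACC}.
\end{proof}

\subsection{The local lower bound}
Define the lower semicontinuous function
$$\cJ(v)=-\lim_{\eps\downarrow0}\liminf_{T\to\infty}\frac1T\log\dP(|V_T-v|<\eps).$$
We now attach the burst to a classical regeneration argument, in the spirit of \cite{NN}.

\begin{lem}\label{L-KEY}
Let $w\in\cD$ and $g\in\partial L(w)$. If $y=0$, or if $y>0$ and $p$ is accessible, then
$$\cJ\bigl(g+y(p,1)\bigr)\leq\langle w,g\rangle-L(w)+yp^2/2.$$
\end{lem}

\begin{proof}
Put $h=\langle w,g\rangle-L(w)=\cI_\theta(g)\geq0$. Define
$$\rho_n(\cdot)=\dP^\theta_\mu(U_n\in\cdot,\ X_n\in D),\qquad L_n(w')=\frac1n\log\int e^{\langle w',\xi\rangle}\rho_n(d\xi).$$
The functions $L_n$ are convex and smooth on $\cD$. By \eqref{THREE} and \eqref{TILT}, they converge to $L$, locally uniformly. Let $w_n$ minimize $L_n(w')-\langle w',g\rangle+|w'-w|^2$ over a fixed closed ball in $\cD$ centered at $w$. The limit function has $w$ as its only minimizer, so $w_n\to w$. For large $n$, it follows that $g_n=\nabla L_n(w_n)$ equals $g-2(w_n-w)$. Hence
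$$g_n\to g,\qquad h_n=\langle w_n,g_n\rangle-L_n(w_n)\to h.$$
The probability measure $e^{\langle w_n,\xi\rangle-nL_n(w_n)}\rho_n(d\xi)$ has mean $ng_n$. By the law of large numbers, for fixed $n$ and large $k$,
\begin{equation}\label{CRAMER}
\rho_n^{\otimes k}\bigl(|\xi_1+\dots+\xi_k-kng_n|\leq k\bigr)\geq\tfrac12\exp(-knh_n-k|w_n|).
\end{equation}

Fix $\eps\in(0,1/2)$. Let $t$ be given by \eqref{ACC}, with $t=0$ if $y=0$. Write $T-t=s+k(n+1)$, with $k$ an integer and $1\leq s<n+2$. Cut $[0,T]$ into an initial gap of length $s$, then $k$ blocks of length $n$, each followed by a gap of length $1$, and a final interval of length $t$. By Lemma \ref{L-TR}(ii) and \eqref{GR1},
\begin{align*}
\dP^\theta_x(X_1\in\cdot,\ S_1\leq K)&\geq c\,\mu\qquad(x\in D),\\
\dP(X_s\in\cdot,\ S_s\leq K_n)&\geq c_n\mu .
\end{align*}
Here $c\in(0,1)$ and $K$ depend on neither $n$ nor $T$, while $c_n>0$ and $K_n$ do not depend on $T$.

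Let $E$ be the event on which the following three conditions hold.
\begin{enumerate}[(1)]
\item The total increment of $S$ over the gaps is at most $K_n+kK$.
\item The total increment of $U$ over the blocks is within $k$ of $kng_n$.
\item The increment of $U$ over the final interval is within $\eps T$ of $Ty(p,1)$.
\end{enumerate}
By the Markov property, the joint law of the $k$ block increments and of $X_{T-t}$, restricted to (1), dominates $c_nc^k\rho_n^{\otimes k}\otimes\mu$. We use \eqref{ACC}, \eqref{CRAMER} and $k\leq T/n$. For $n$ large, and then $T$ large, we obtain
$$\dP(E)\geq\exp\bigl(-T(h+yp^2/2+2\eps)\bigr).$$
Let $M'$ be the total increment of $M$ over the gaps. By \eqref{EXP},
$$\dP(E,\ |M'|\geq\eps T)\leq2\exp\Bigl(-\frac{\eps^2T^2}{2(K_n+KT/n)}\Bigr).$$
For $n$ large, and then $T$ large, this is at most $\dP(E)/2$. Moreover $0\leq T-kn\leq\eps T+T/n+n+2$. So, with the same order of choices,
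$$|V_T-g-y(p,1)|<(|g|+3)\eps\qquad\text{on }E\cap\{|M'|<\eps T\}.$$
Letting $T\to\infty$ and then $\eps\to0$ proves the lemma.
\end{proof}

\subsection{The general case}

\begin{proof}[Proof of Theorem \ref{T-MAIN}]
For $z\neq\theta$, put $\delta=2(z-\theta)$ and $w_z=(\delta,-\delta^2/2)$. Then
\begin{equation}\label{LLR}
\langle w_z,U_T\rangle=\delta S_T(\wh\theta_T-z).
\end{equation}
Here $S_T>0$ almost surely, since $X_t$ has a density for $t>0$ by \eqref{GIR}. For $0<s<1$ and $u=\theta+s\delta$, we have $\beta(sw_z)=s(1-s)\delta^2/2=\beta_z(u)$. Therefore
$$I_\theta(z)=\sup_{0<s<1}\psi(s),\qquad\psi(s)=-L(sw_z),$$
and $\psi$ is positive and concave.

\emph{The rate function.} On $\dR\setminus\{\theta\}$, $I_\theta$ is positive, and it is lower semicontinuous as a supremum of continuous functions. It also equals $\max_{0\leq s\leq1}(-\overline L(sw_z))$, so it is finite and upper semicontinuous there. Lower semicontinuity at $\theta$ is obvious. Taking $u=\theta\pm1$ gives $I_\theta(z)\geq\Lambda(\theta\pm1,|z-\theta|-1/2)$, which tends to infinity as $z\to\pm\infty$. So $I_\theta$ is good.

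\emph{Upper bound.} By \eqref{LLR} and Markov's inequality applied to $e^{s\langle w_z,U_T\rangle}$,
\begin{equation}\label{UB}
\limsup_{T\to\infty}\frac1T\log\dP\bigl(\delta(\wh\theta_T-z)\geq0\bigr)\leq-I_\theta(z).
\end{equation}
A closed set which avoids $\theta$ is covered by at most two such half-lines, with endpoints in the set. This gives the upper bound. It also shows that $\wh\theta_T\to\theta$ in probability, which is the lower bound at $\theta$.

\emph{Lower bound at $z\neq\theta$.} It suffices to prove that
\begin{equation}\label{GOAL}
\inf\{\cJ(v):\langle w_z,v\rangle=0\}\leq I_\theta(z).
\end{equation}
Indeed, Markov's inequality gives $\cJ(v_1,v_2)\geq\Lambda(\theta,\beta)-\beta v_2$ for all $\beta>0$. So $\cJ(v)<\infty$ forces $v_2>0$. If also $\langle w_z,v\rangle=0$, the map $v\mapsto\theta+v_1/v_2$ is continuous at $v$, with value $z$. Hence $\liminf T^{-1}\log\dP(\wh\theta_T\in G)\geq-\cJ(v)$ for every open set $G$ containing $z$.

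Suppose first that $\psi$ attains its supremum at some $s\in(0,1)$. Then there is $g\in\partial L(sw_z)$ with $\langle w_z,g\rangle=0$. Lemma \ref{L-KEY} gives $\cJ(g)\leq\psi(s)$, which proves \eqref{GOAL}.

Otherwise $\psi$ is monotone, and $\psi(s)\to I_\theta(z)$ as $s$ tends to an endpoint $s_*\in\{0,1\}$. Put $p=s_*\delta$ and $u=\theta+p$. We show that $p$ is accessible. For $0<s<1$, let $u'=\theta+s\delta$ and $\beta=\beta(sw_z)$. By \eqref{GIR}, the Cauchy-Schwarz inequality and Markov's inequality,
\begin{align*}
\dP^u_\mu(S_t\leq Kt)^2&\leq e^{(u-u')^2Kt}\,\dP^{u'}_\mu(S_t\leq Kt)\\
&\leq e^{((u-u')^2+\beta)Kt}\,\dE^{u'}_\mu\bigl[e^{-\beta S_t}\bigr].
\end{align*}
The last expectation is at most $e^{-t\psi(s)+o(t)}$. As $s\to s_*$, we have $u'\to u$ and $\beta\to0$. Hence, for every $K$,
$$\limsup_{t\to\infty}\frac1t\log\dP^u_\mu(S_t\leq Kt)\leq-\frac{I_\theta(z)}2 .$$
So Lemma \ref{L-BURST}(a) applies with $\kappa=I_\theta(z)/3$.

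Now take $g\in\partial L(sw_z)$ and put $r=-\langle w_z,g\rangle$, which is a supergradient of $\psi$ at $s$. If $s_*=1$, then $r\geq0$ and $\langle w_z,(p,1)\rangle=\delta^2/2$. If $s_*=0$, then $r\leq0$ and $\langle w_z,(p,1)\rangle=-\delta^2/2$. In both cases, with $y=2|r|/\delta^2$, the point $v=g+y(p,1)$ satisfies $\langle w_z,v\rangle=0$. Lemma \ref{L-KEY} gives
$$\cJ(v)\leq\psi(s)-sr+s_*^2|r|=\psi(s)+|s-s_*|\,|r| .$$
By concavity and the sign of $r$, $|r|$ stays bounded as $s\to s_*$. This proves \eqref{GOAL}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-COUPLE}]
The upper bound for compact sets follows from Appendix A. It remains to show that $\cJ(v)\leq\cI_\theta(v)$ when $\cI_\theta(v)<\infty$. For $0<\eta<1$, consider on $\cD$
$$F_\eta(w)=\langle w,v\rangle-L(w)+\eta\bigl(\log\beta(w)-|w|^2\bigr).$$
Since $\beta(w)\leq|w|$, we have $F_\eta(w)\leq\cI_\theta(v)-\eta|w|^2/2$. Also $F_\eta\to-\infty$ at the boundary of $\cD$. So $F_\eta$ has a maximizer $w=(p,q)\in\cD$. Comparison with a fixed point of $\cD$ shows that $\eta|w|^2$ is bounded, whence $\eta w\to0$ as $\eta\to0$. With $y=\eta/\beta(w)$, the optimality condition reads
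$$g=v-2\eta w-y(p,1)\in\partial L(w).$$
Every $p$ is accessible by Lemma \ref{L-BURST}(b). So Lemma \ref{L-KEY} gives
$$\cJ(v-2\eta w)\leq\langle w,v\rangle-L(w)-2\eta|w|^2+y\beta(w)\leq\cI_\theta(v)+\eta .$$
We conclude by the lower semicontinuity of $\cJ$.
\end{proof}

\begin{proof}[Proof of Remark \ref{R-CE}]
Let $d=1$, $J=0$, $a=1$ and $\theta=x_0=0$. Put $r_0=2$ and $r_{k+1}=2r_k^3$. Let $b:\dR\to[1,2]$ be Lipschitz, and equal on $[r_k,r_k^3]$ to $1$ for even $k$ and to $2$ for odd $k$. Take $T=r_k^2$ and $z=1/20$.

For large odd $k$, we have $S_T\geq3T$ on $\{\sup_{t\leq T}|B_t|\leq T/8\}$. Markov's inequality for $e^{zM_T-z^2S_T/2}$ then gives
$$\dP(\wh\theta_T>z)\leq2e^{-T/128}+e^{-3z^2T/2}\leq3e^{-3z^2T/2}.$$
For even $k$, let $u=6z/5$. Under $\dP^u_0$ the drift lies in $[1,1+2u]$, so $S_T/T\to1$ and $M_T^u/T\to0$ in probability. By \eqref{GIR},
$$\dP(\wh\theta_T\geq11z/10)\geq e^{-u^2T/2-o(T)}.$$
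An LDP with rate $I$ would give $3z^2/2\leq\inf_{(z,\infty)}I\leq\inf_{[11z/10,\infty)}I\leq u^2/2$, which is false.
\end{proof}

\subsection{The Ornstein-Uhlenbeck case}

\begin{lem}\label{L-OU}
We have $\Lambda(u,\beta)=u+\Lambda(-u,\beta)$. Moreover, for $\alpha>0$,
$$\lim_{u\to\alpha,\ \beta\downarrow0}\frac{\Lambda(-u,\beta)}\beta=\Gamma(\alpha).$$
\end{lem}

\begin{proof}
Let $X$ have parameter $u$. On $[0,n]$, the process $\widetilde X_t=-X_{(n-t)-}$ solves the equation with parameter $-u$ and noise $Z_{n-}-Z_{(n-t)-}$, which has the law of $Z$. The two paths have the same energy. For fixed noise, the map $X_0\mapsto\widetilde X_0$ is affine with slope $-e^{un}$. A change of variable gives $\pi_n(u,\beta)=e^{-un}\pi_n(-u,\beta)$, and the identity follows from \eqref{THREE}.

For $u>0$, let $\xi^u_s=\int_0^se^{-u(s-r)}dZ_r$. If $J_1$ is square integrable, then $\dE[(\xi_s^u)^2]\to\Gamma(u)$ as $s\to\infty$. Jensen's inequality in \eqref{LAMBDA} gives $\Lambda(-u,\beta)\leq\beta\Gamma(u)$.

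For the converse, let $R^u_t$ be the squared distance in $L^2[0,t]$ from $\xi^u$ to the line spanned by $s\mapsto e^{-us}$. It is pathwise continuous in $u$. With parameter $-u$, we have $S_t\geq R_t^u$ for every initial state. So Lemma \ref{L-FK} gives
$$t\Lambda(-u,\beta)\geq-\log\dE\bigl[e^{-\beta R^u_t}\bigr]\geq\dE\bigl[1-e^{-\beta R_t^u}\bigr].$$
By Fatou's lemma, $\liminf\Lambda(-u,\beta)/\beta\geq\dE[R^\alpha_t]/t$ for all $t>0$.

If $J_1$ is square integrable, then $\int_0^te^{-\alpha s}\xi_s^\alpha ds$ is bounded in quadratic mean. Hence $\dE[R_t^\alpha]/t\to\Gamma(\alpha)$.

Otherwise $\int_{|y|>1}y^2\nu(dy)=\infty$. Condition on $J$ having in $[0,3]$ exactly one jump $Y$ with $|Y|>1$, at a time $r\in[1,2]$. The function $e^{-\alpha(s-r)}\ind_{s\geq r}$ is at distance at least $c>0$ from the line, uniformly in $r$. So $(R_3^\alpha)^{1/2}\geq c|Y|-N$, where $N$ is the norm of the contribution of the remaining noise. As $N$ is finite and independent of $Y$, and $\dE[Y^2]=\infty$, we get $\dE[R_3^\alpha]=\infty$.
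\end{proof}

\begin{proof}[Proof of Theorem \ref{T-OU}]
(i) Put $\gamma=\sqrt{u^2+2\beta}$. For $J=0$ and $x_0=0$, the classical Gaussian formula, see \cite[Appendix B]{BR}, reads
$$\dE^u_0\bigl[e^{-\beta S_T}\bigr]=e^{-uT/2}\Bigl(\frac{\gamma-u}{2\gamma}e^{\gamma T}+\frac{\gamma+u}{2\gamma}e^{-\gamma T}\Bigr)^{-1/2}.$$
In general, given $J$, the process $X$ is a deterministic translate of this Gaussian process. Anderson's inequality gives
\begin{equation}\label{AND}
\dE^u_{x_0}\bigl[e^{-\beta S_T}\bigr]\leq\Bigl(\frac{2\gamma}{\gamma-u}\Bigr)^{1/2}e^{-T(u+\gamma)/2}.
\end{equation}
Thus $\Lambda(u,\beta)\geq(u+\gamma)/2$, with equality if $J=0$. For $\beta=\beta_z(u)$, this bound is
$$g_0(u)=\tfrac12\bigl(u+\sqrt{\Delta^2-z^2+2zu}\bigr).$$
It is concave on $[z-\Delta,\alpha]$, with derivative $(1+z/\gamma)/2$. Its maximum is attained at $u_*=z-\Delta^2/(2z)$ if $\Delta\leq-2z$, and at $u_*=\alpha>0$ otherwise. In both cases $g_0(u_*)=I^0_\theta(z)\geq g_0(\alpha)\geq\alpha$.

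(ii) If $\alpha\leq0$, then $I_\theta(z)>0\geq\alpha$. Let $\alpha>0$, and consider the concave function $g(u)=\Lambda(u,\beta_z(u))$. As $u\uparrow\alpha$, we have $\beta_z(u)\sim\Delta(\alpha-u)$. By Lemma \ref{L-OU},
$$\lim_{u\uparrow\alpha}\frac{g(u)-\alpha}{\alpha-u}=\Delta\,\Gamma(\alpha)-1 .$$
If this limit lies in $(0,\infty]$, then $\sup g>\alpha$. Otherwise $g$ extends continuously by $g(\alpha)=\alpha$, with a nonnegative left derivative there. By concavity, $\sup g=\alpha$.

(iii) Take $x_0=0$. Let $W$ be an independent Brownian motion, and let $Y$ solve $dY_t=uY_tdt+\sqrt{2\beta}\,dW_t$ with $Y_0=0$. An integration by parts gives
$$\sqrt{2\beta}\int_0^TX_{T-t}\,dW_t=\int_0^TY_{T-r}\,dZ_r .$$
We compute the characteristic function of this variable at $1$ in two ways, conditioning on $Z$ or on $W$. This gives
$$\dE^u_0\bigl[e^{-\beta S_T}\bigr]=\dE\Bigl[\exp\Bigl(-\int_0^T\Psi(Y_t)dt\Bigr)\Bigr].$$
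The potential $\Psi$ is continuous, nonnegative and tends to infinity, so \eqref{THREE} applies to $Y/\sqrt{2\beta}$. Hence $\Lambda(u,\beta)$ is the exponential decay rate of
$$\int_K\dE\Bigl[e^{-\int_0^n\Psi(Y_t)dt}\,\ind_K(Y_n)\Bigm|Y_0=y\Bigr]dy,\qquad K=\sqrt{2\beta}\,D.$$
The density of the law of $Y$ with respect to that of $y+\sqrt{2\beta}\,W$ is
$$\exp\Bigl(\frac u{4\beta}(Y_n^2-y^2)-\frac{un}2-\frac{u^2}{4\beta}\int_0^nY_t^2dt\Bigr).$$
By the Feynman-Kac formula, the integral is therefore within constant factors of $e^{-un/2}\langle\ind_K,e^{-n\mathcal H}\ind_K\rangle$. The result follows, because $\mathcal H$ has a strictly positive ground state \cite[Theorem XIII.47]{RS}.
\end{proof}

\section{Proofs of CI results.}

\begin{proof}[Proof of Theorem \ref{T-CI}]
For $0<s<1$ and $u=\theta+s\delta$, the process
$$e^{s\langle w_z,U_t\rangle}=e^{s\delta M_t-s^2\delta^2S_t/2}\,e^{-\beta_z(u)S_t}$$
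is a positive continuous supermartingale. By \eqref{LLR}, on $A_T(z)$ it is at least $1$ at some time $t\geq T$. So \eqref{CI} follows from Ville's inequality and \eqref{TILT}. Its right-hand side is at most $e^{-TI_\theta(z)+o(T)}$ by \eqref{LAMBDA}. Its left-hand side is at least $\dP(\delta(\wh\theta_T-z)>0)$. This is at least $e^{-TI_\theta(z)+o(T)}$, by Theorem \ref{T-MAIN} and the continuity of $I_\theta$ at $z$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C-CI}]
We combine \eqref{CI} and \eqref{AND}, with $\beta=\beta_z(u)$. The ratio $2\gamma/(\gamma-u)$ is at most $2$ when $u\leq0$. This settles the case $\alpha\leq0$. For $u>0$, since $\gamma u\leq u^2+\beta$,
$$\frac{2\gamma}{\gamma-u}=\frac{\gamma^2+\gamma u}{\beta}\leq3+\frac{2u^2}\beta .$$
If $\alpha>0$, take $\eps=1/(1+2T\Delta)$ and $u=(1-\eps)u_*+\eps z$. Then $u\leq\alpha$ and $\beta\geq\eps\Delta^2/2$, so the ratio is at most $3+4\alpha^2/(\eps\Delta^2)$. Moreover
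$$g_0(z)\geq\max(z,0)\geq I_\theta^0(z)-\Delta .$$
By concavity, $g_0(u)\geq I_\theta^0(z)-\eps\Delta$. Since $T\eps\Delta\leq1/2$, the inequality follows. The exponent is optimal by Theorem \ref{T-CI} with $J=0$.
\end{proof}

\end{document}
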